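# A Direct Proof of Posterior Contraction for Q-Exponential Process Solvers of Partial Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $q$-exponential process (Q-EP) extends the Gaussian process to a family of priors suited to functions with sharp features. Yu and Lan use it to solve partial differential equations (PDEs) and support their solver with a posterior contraction theorem. Their proof rests on general testing theory, on entropy bounds derived from Talagrand's concentration inequality, and on small ball asymptotics. We give a self-contained proof that needs none of these. The coefficients are split at one threshold. Those with large prior scale are handled by an orthogonal projection of the noise, and the others are integrated out one at a time. For every $q\in[1,2]$ we obtain the same rate equation and the same Besov rates, on the whole parameter space rather than on a sieve. The Hellinger distance is normalized per observation, which we show is necessary for the theorem to have content.

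**Keywords:** Posterior Contraction, Q-Exponential Process, Probabilistic PDE Solvers, Concentration Function

## 1 Introduction

A probabilistic PDE solver returns a posterior distribution over candidate solutions. A basic question is how quickly this distribution concentrates as collocation points are added.

Such questions are usually answered in one of two ways. The first is the testing approach [6, 7], which requires a lower bound on prior mass, a sieve of controlled entropy, and exponentially powerful tests. The sieve comes from Borell's inequality for Gaussian priors [11] and from Talagrand's two-level inequality for $p$-exponential priors [2]. The second replaces the likelihood by a fractional power. Prior mass then suffices, as in the recent work [1], but the result concerns a different posterior.

Yu and Lan [15, Theorems 4.1 and 4.2], following [8], take the first route for the Q-EP prior of [9]. They combine [2] and [7] through a Lipschitz estimate for the potential, and compute rates with the small ball asymptotics of [3].

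In this paper, we bound the numerator and denominator in Bayes' formula directly. The $q$-th power of the norm of a Q-EP is a weighted sum of $\chi^2$ variables. Its Laplace transform turns the rate equation into an inequality for the eigenvalues. That inequality says that few coefficients have large prior scale and that the others have small total variance. These two facts control the correlation between the noise and the unknown.

**Connection to the literature** The closest results are [2, 8, 15], from which we keep the rate equation and the approximation of the truth by truncation. Our bound on the denominator is the usual Jensen argument [6], with prior mass estimated coordinatewise as in, for example, [1]. Projecting the noise is a standard device for least squares, as is the Laplace transform for small ball bounds. Direct estimates of Bayes' formula appear in sparse regression [4], and a different test-free method treats Laplace priors in white noise [5]. For $q=2$, our eigenvalue sum is the information bound of [10]. Our contributions are as follows.

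1. We prove contraction of the ordinary Q-EP posterior without tests, sieves, covering numbers or isoperimetry.
2. We derive all the Besov rates from one integral and one dyadic estimate, with no case analysis.
3. We treat the exact Q-EP densities. For $q<2$ the coefficient density is unbounded, unlike those in [2], and the potential has a logarithmic singularity.

Section 2 specifies the model, Section 3 states the theorems, and Section 4 discusses limitations. Appendices A and B contain the complete proof. Appendix C is a supplement on nonlinear models with independent observations, and the main proof does not use it.

## 2 Bayesian Modeling with Q-Exponential Process

### 2.1 Q-Exponential Process

Fix $q\in[1,2]$ and a bounded domain $\Omega\subset\mathbb R^d$. The unknown $u:\Omega\to\mathbb R^D$ collects the solution and the derivatives that enter the PDE. Euclidean norms are written $|\cdot|$.

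**Definition 1.** The distribution $\text{q-ED}_n(\mathbf m,\boldsymbol\Gamma)$ on $\mathbb R^n$ has density
$$\frac q2(2\pi)^{-\frac n2}(\det\boldsymbol\Gamma)^{-\frac12}\,r^{(\frac q2-1)\frac n2}e^{-\frac12r^{q/2}},\qquad r=(\mathbf y-\mathbf m)^\top\boldsymbol\Gamma^{-1}(\mathbf y-\mathbf m).$$

Polar coordinates show that $r^{q/2}\sim\chi^2(n)$.

Let $(\lambda_\ell,\phi_\ell)$ be the eigenpairs of the kernel $\mathcal C$, with $\phi_\ell$ orthonormal in $L^2(\Omega;\mathbb R^D)$, and put $\gamma_\ell=\sqrt{\lambda_\ell}$. We discard zero eigenvalues, since a truth in the support of the prior has no component along them. As in [15, Theorem 2.1], the prior $\Pi=\text{q-EP}(0,\mathcal C)$ is the law of
$$u=\sum_{\ell\ge1}u_\ell\phi_\ell,\qquad u_\ell=\gamma_\ell\xi_\ell,\qquad \xi_\ell\overset{iid}{\sim}\text{q-ED}_1(0,1).$$
Thus $\xi_\ell$ is symmetric and $|\xi_\ell|^q\sim\chi^2(1)$.

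**Assumption 1.** $\sum_\ell\lambda_\ell^{q/2}=\sum_\ell\gamma_\ell^q<\infty$.

Norms are taken on coefficients, as in the proofs of [15]:
$$\|u\|_q^q=\sum_\ell|u_\ell|^q,\qquad \|u\|_\gamma^q=\sum_\ell|u_\ell/\gamma_\ell|^q,\qquad \|u\|_{s,q}^q=\sum_\ell\ell^{q\tau_q(s)}|u_\ell|^q,$$
where $\tau_q(s)=\frac sd+\frac12-\frac1q$. The parameter space is $\Theta=\{\|u\|_q<\infty\}$, denoted $L^q(\Omega)$ in [15], and $B^{s,q}(\Omega)=\{\|u\|_{s,q}<\infty\}$.

The prior has *smoothness $s$* if $\gamma_\ell=\ell^{-\tau_q(s)}$, in which case $\|\cdot\|_\gamma=\|\cdot\|_{s,q}$. This is the link between $s$ and $\mathcal C$ used in [15, proof of Lemma B.2].

### 2.2 Bayesian Solver

**Assumption 2.** The PDE operator acts as $P(u(\mathbf x))$, where $P:\mathbb R^D\to\mathbb R$ is differentiable and has bounded gradient.

Let the collocation points $\mathbf X=(\mathbf x_1,\dots,\mathbf x_n)$ be sampled uniformly from $\Omega$. The solver replaces $P(u(\mathbf X))$ by its first-order expansion $\mathbf Au(\mathbf X)+\mathbf b$ about a reference point. The potential in [15, (5)–(6)] is the negative log-likelihood of
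$$\mathbf Y\mid\mathbf X,u\ \sim\ \text{q-ED}_n(\mathbf Au(\mathbf X)+\mathbf b,\ \boldsymbol\Gamma),\qquad \boldsymbol\Gamma\succeq\delta\mathbf I,\tag{1}$$
where $\mathbf Y$ is the data vector and $\delta>0$ is a fixed nugget. Assumption 2 bounds the operator norm of $\mathbf A$ uniformly in $n$. The quantities $\mathbf A,\mathbf b,\boldsymbol\Gamma$ may depend on $\mathbf X$ and are otherwise held fixed. Both this convention and uniform sampling are taken from [15, proof of Proposition 3.1].

Since $\sum_\ell\lambda_\ell|\phi_\ell(\mathbf x)|^2<\infty$ for almost every $\mathbf x$, the prior series converges at the collocation points almost surely. Define the whitened forward map
$$Tv=n^{\frac12-\frac1q}\,\boldsymbol\Gamma^{-1/2}\mathbf Av(\mathbf X).$$
We have $\mathbb E|v(\mathbf X)|^2=n\|v\|_2^2/|\Omega|$, $\|v\|_2\le\|v\|_q$ and $n^{1/2-1/q}\le1$. Hence
$$\mathbb E|Tv|^2\le Cn\|v\|_q^2\qquad\text{for each fixed }v\in\Theta.\tag{2}$$
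This is the only estimate we need from the PDE and the design. It also holds for the scaled noise obtained by replacing $\boldsymbol\Gamma$ with $n^{1-2/q}\boldsymbol\Gamma$, so our results cover that version too.

## 3 Convergence Theorem

The concentration function at $u^\dagger\in\Theta$ is
$$\varphi_{u^\dagger}(\varepsilon)=\inf_{\|h-u^\dagger\|_q\le\varepsilon}\tfrac12\|h\|_\gamma^q-\log\Pi(\|u\|_q\le\varepsilon).$$
For a prior of smoothness $s$, this is [15, (11)].

Let $p_u$ be the density of (1) given $\mathbf X$, and let $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. We use the Hellinger distance per observation,
$$d_{n,H}^2(u,v)=-\frac2n\log\Big(1-\tfrac12H^2(p_u,p_v)\Big)=-\frac2n\log\int\sqrt{p_up_v}.\tag{3}$$
This normalization appears in [14, (1)]. For independent observations it dominates the average Hellinger distance of [7], and it remains meaningful for the dependent observations in (1).

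**Theorem 3.1 (Posterior Contraction).** *Suppose Assumptions 1 and 2 hold and the data follow (1) with $u=u^\dagger\in\Theta$. Let $\varepsilon_n\ge n^{-1/2}$ satisfy $\varphi_{u^\dagger}(\varepsilon_n)\le n\varepsilon_n^2$. Then, for every $M_n\to\infty$,*
$$\Pi\big(u\in\Theta:\ d_{n,H}(u,u^\dagger)\ge M_n\varepsilon_n\ \big|\ \mathbf X,\mathbf Y\big)\to0\quad\text{in probability}.\tag{4}$$
*The same holds with $n^{-1/2}|T(u-u^\dagger)|$ in place of $d_{n,H}(u,u^\dagger)$.*

*Proof.* Given in Appendix B. □

For a truth of Besov regularity the rate is explicit.

**Theorem 3.2 (Contraction Rate).** *Suppose Assumptions 1 and 2 hold and the prior has smoothness $s$. Put $s'=\frac dq-\frac d2$. Let $u^\dagger\in B^{s^\dagger,q^\dagger}(\Omega)$, where $q^\dagger\in[1,2]$ and $s^\dagger>s'+(\frac d{q^\dagger}-\frac dq)_+$. Then the conclusions of Theorem 3.1 hold with*
$$\varepsilon_n=n^{-\frac{\sigma-s'}{2(\sigma-s')+q(s-\sigma)}},\qquad \sigma=\Big(s-\frac dq\Big)\wedge\Big(s^\dagger-\Big(\frac d{q^\dagger}-\frac dq\Big)_+\Big).$$

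*Proof.* Given in Appendix B. □

**Remark 1.** The statement printed in [15] uses $H(p_u,p_{u^\dagger})$ without normalization, and restricts (4) to some unspecified $\Theta_n\subset\Theta$. Read literally, it holds with $\Theta_n=\emptyset$. We make the strongest choice, $\Theta_n=\Theta$, and a normalization is then unavoidable.

To see this, take $q=2$ and any model with $|T\phi_1|\ge1$, for instance $\Omega=(0,1)$, $D=1$, $\phi_1\equiv1$ and $\mathbf A=\boldsymbol\Gamma=\mathbf I$. Then $H^2(p_u,p_{u^\dagger})=2-2e^{-|T(u-u^\dagger)|^2/8}$. Given the other coefficients, the event $H<r$ confines $u_1$ to an interval of length $O(r/|T\phi_1|)$ as $r\to0$. The conditional posterior of $u_1$ is normal with variance $(|T\phi_1|^2+\lambda_1^{-1})^{-1}$, so this event has posterior probability $O(r)$. If $M_n\varepsilon_n\to0$, the unnormalized conclusion can therefore hold only for sets $\Theta_n$ whose posterior mass vanishes.

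**Remark 2.** One could instead read $p_u$ in [15] as the density of one of $n$ independent observations with a Lipschitz potential. Appendix C proves both theorems under that reading as well.

## 4 Conclusion

Posterior contraction for the Q-EP solver follows from a Laplace transform, a projection and a one-dimensional moment bound. Theorem 3.1 needs no regular decay of the eigenvalues and no uniform bound on the eigenfunctions.

The scope has the same limits as in [15]. The results concern the exact posterior with a fixed linearization, not its variational approximation. Recovering $u$ in its own norm would require a stability estimate for the PDE. For $q<1$ the coefficients have no exponential moments, and the argument does not apply.

---

# Technical Appendices

## A Calculations

Let $n\ge5$, and let $\mathbb P$ and $\mathbb E$ refer to the law of $(\mathbf X,\mathbf Y)$ under $u^\dagger$. Put
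$$Z=n^{\frac12-\frac1q}\boldsymbol\Gamma^{-1/2}(\mathbf Y-\mathbf Au^\dagger(\mathbf X)-\mathbf b),\qquad R=|Z|^2/n,\qquad \theta=\theta(u)=T(u-u^\dagger).$$
By Definition 1, $Z$ is independent of $\mathbf X$ and has the rotation invariant density
$$f(z)\propto e^{-n\psi(|z|^2/n)},\qquad \psi(x)=\tfrac12x^{q/2}+\tfrac12(1-\tfrac q2)\log x.$$
The posterior is proportional to $\Lambda\,d\Pi$, where
$$\Lambda(u)=f(Z-\theta)/f(Z),\qquad \mathbb E\Lambda(u)=1.$$

The function $\psi$ is concave, and $2\psi'(x)$ is a convex combination of $x^{q/2-1}$ and $x^{-1}$. Therefore
$$2\psi'(x)\ \text{ lies between }1\text{ and }1/x.\tag{5}$$

Since $nR^{q/2}\sim\chi^2(n)$, we have $\mathbb ER^q=1+\frac2n\le3$ and $\mathbb ER^{-q}=\frac{n^2}{(n-2)(n-4)}\le9$. Jensen's inequality gives $\mathbb ER\le3$ and $\mathbb ER^{-1}\le9$. Rotation invariance and the Chernoff bound for $\chi^2(n)$ then give, for some $c>0$,
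$$\mathbb E\langle Z,w\rangle^2\le3|w|^2\quad(w\in\mathbb R^n),\qquad \mathbb P\big(R\notin[\tfrac12,2]\big)\le2e^{-cn}.\tag{6}$$

Concavity of $\psi$ gives $-\log\Lambda\le\psi'(R)(|\theta|^2-2\langle Z,\theta\rangle)$. The cross term has conditional mean zero by symmetry, and $\mathbb E\psi'(R)\le\frac12(1+9)$ by (5). Together with Jensen's inequality, this yields
$$n\,d_{n,H}^2(u,u^\dagger)=-2\log\mathbb E[\Lambda^{1/2}\mid\mathbf X]\le\mathbb E[-\log\Lambda\mid\mathbf X]\le5|\theta|^2.\tag{7}$$

Finally, $|x|^{1-q/2}\le1\vee|x|^{q/2}\le e^{|x|^q/2}$, so the density $\pi$ of $\xi_\ell$ satisfies
$$\pi(x)=\frac q{2\sqrt{2\pi}}|x|^{\frac q2-1}e^{-|x|^q/2}\ge\tfrac16e^{-|x|^q}.\tag{8}$$

## B Proofs

**Notations:** Constants $C$, and those implied by $\lesssim$, do not depend on $n$. We write $V_n=O_{\mathbb P}(k_n)$ if $V_n/k_n$ is bounded in probability. By Markov's inequality this follows from $\mathbb E|V_n|\lesssim k_n$. Expectation under the prior is $E_\Pi$.

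The following lemma will integrate out the coefficients of small prior scale.

**Lemma B.1.** *If $K\ge1$ and $\sum_\ell a_\ell^2\le\frac1{16}K^{2-2/q}$, then $E_\Pi\exp\big|\sum_\ell a_\ell\xi_\ell\big|\le2e^{CK}$, where $C$ depends only on $q$.*

*Proof.* Omit the terms with $a_\ell=0$. Put $w_\ell=16a_\ell^2K^{2/q-2}$, so that $\sum_\ell w_\ell\le1$ and $a_\ell^2\le Kw_\ell$. Since $1-\frac1q\le\frac12$, the weighted AM–GM inequality gives
$$4|a_\ell\xi_\ell|=K^{1-\frac1q}w_\ell^{1/2}|\xi_\ell|\le(Kw_\ell)^{1-\frac1q}|\xi_\ell|\le Kw_\ell+|\xi_\ell|^q.$$
The constant $C_0=E_\Pi[\xi_1^2e^{|\xi_1|^q/4}]$ is finite. By symmetry and $\cosh y\le1+y^2e^{|y|}$,
$$E_\Pi e^{\pm a_\ell\xi_\ell}\le1+C_0Kw_\ell e^{Kw_\ell}\le e^{(C_0+1)Kw_\ell}.$$
Multiply over $\ell$, pass to the almost surely convergent series by Fatou's lemma, and use $e^{|y|}\le e^y+e^{-y}$. □

Both theorems follow from the next proposition.

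**Proposition B.1.** *Let $\varepsilon=\varepsilon_n\to0$ and $N=n\varepsilon^2\ge1$. Suppose that, for some $h=h_n\in\Theta$,*
$$\sum_\ell\log\big(1+N\gamma_\ell^q/\varepsilon^q\big)\lesssim N,\qquad \|h-u^\dagger\|_q\lesssim\varepsilon,\qquad \|h\|_\gamma^q\lesssim N.\tag{9}$$
*Then the conclusions of Theorem 3.1 hold.*

*Proof.* By (7), it suffices to show that $\{|\theta|^2\ge M^2N\}$ has vanishing posterior mass for every $M=M_n\to\infty$. Decreasing $M$ enlarges this set, so we may assume $1\le M\le1/\varepsilon$. Put
$$K=MN,\qquad \eta=\varepsilon K^{-1/q},\qquad t_\ell=(\gamma_\ell/\eta)^q,\qquad J=\{\ell:\gamma_\ell>\eta\}.$$
Then $K\to\infty$ and $K=o(n)$. From (9) and $\log(1+Mx)\le M\log(1+x)$,
$$|J|+\sum_{\ell\in J}\log t_\ell+\sum_{\ell\notin J}t_\ell\ \lesssim\ \sum_\ell\log(1+t_\ell)\ \lesssim\ K.\tag{10}$$
Write $v_{J^c}=\sum_{\ell\notin J}v_\ell\phi_\ell$. We have $\|h_{J^c}\|_q\le\eta\|h\|_\gamma\lesssim\varepsilon$, and hence also $\|u^\dagger_{J^c}\|_q\lesssim\varepsilon$.

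*Step 1: the denominator.* Let
$$B=\Big\{u:\ |u_\ell-h_\ell|\le\eta\ \text{ for }\ell\in J,\quad \|u_{J^c}\|_q^q\le2\sum_{\ell\notin J}\gamma_\ell^q\Big\}.$$
By (10) and $K\eta^q=\varepsilon^q$, every $u\in B$ satisfies
$$\|u-u^\dagger\|_q\le|J|^{1/q}\eta+\|u_{J^c}\|_q+\|h_{J^c}\|_q+\|h-u^\dagger\|_q\lesssim\varepsilon.$$
The last condition in $B$ has prior probability at least $\frac12$, by Markov's inequality. For $\ell\in J$, the condition on $u_\ell$ confines $\xi_\ell$ to an interval of length $2\eta/\gamma_\ell$, on which $|x|^q\le2+2|h_\ell/\gamma_\ell|^q$. Independence and (8)–(10) give
$$\Pi(B)\ge\frac12\prod_{\ell\in J}\frac{\eta}{3\gamma_\ell}e^{-2-2|h_\ell/\gamma_\ell|^q}\ge e^{-CK}.$$

For $u\in B$, the bounds (2), (7) and $\mathbb E(\log\Lambda)_+\le\mathbb E\Lambda=1$ imply $\mathbb E(-\log\Lambda)_+\lesssim N$. By Jensen's inequality,
$$-\log\int\Lambda\,d\Pi\le-\log\Pi(B)+\int(-\log\Lambda)_+\,d\Pi(\cdot\mid B)=O_{\mathbb P}(K).\tag{11}$$

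*Step 2: the noise.* Let $Q$ be the orthogonal projection of $\mathbb R^n$ onto $\operatorname{span}\{T\phi_\ell:\ell\in J\}$. It depends only on $\mathbf X$. Put
$$Z'=Z-QZ,\qquad a_\ell=2\gamma_\ell\langle Z',T\phi_\ell\rangle,\qquad V=2|QZ|^2+2|\langle Z',Tu^\dagger_{J^c}\rangle|.$$
Since $Z'\perp T\phi_\ell$ for $\ell\in J$, we have $a_\ell=0$ on $J$ and $\langle Z',Tu^\dagger\rangle=\langle Z',Tu^\dagger_{J^c}\rangle$. Also $2\langle QZ,\theta\rangle\le\frac12|\theta|^2+2|QZ|^2$. Thus, for $\Pi$-almost every $u$,
$$|Z|^2-|Z-\theta|^2=2\langle Z,\theta\rangle-|\theta|^2\le-\tfrac12|\theta|^2+V+\Big|\sum_\ell a_\ell\xi_\ell\Big|.\tag{12}$$

Conditioning on $\mathbf X$ and using (6) and (2), we get $\mathbb E|QZ|^2\le3|J|$ and $\mathbb E\langle Z',Tv\rangle^2\lesssim n\|v\|_q^2$ for each fixed $v$. Consequently $\mathbb EV\lesssim K+\sqrt N\lesssim K$. For $\ell\notin J$ we have $\gamma_\ell^2\le\eta^2t_\ell$, so
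$$\mathbb E\sum_\ell a_\ell^2\lesssim n\sum_{\ell\notin J}\gamma_\ell^2\lesssim n\eta^2K=\frac{K^{2-2/q}}M.$$
As $M\to\infty$, the hypothesis of Lemma B.1 holds with probability tending to one.

*Step 3: the numerator.* Let $G=\{u:|Z-\theta|^2/n\in[\frac12,2]\}$. Fubini's theorem, the substitution $z\mapsto z+\theta$ and (6) give
$$\mathbb E\int_{G^c}\Lambda\,d\Pi=\mathbb P\big(R\notin[\tfrac12,2]\big)\le2e^{-cn}.$$
With probability tending to one, $R\in[\frac12,2]$. On this event, for $u\in G$, the mean value theorem and (5) give $\log\Lambda=\kappa\,(|Z|^2-|Z-\theta|^2)$ for some $\kappa\in[\frac14,1]$. By (12),
$$\log\Lambda\le-\tfrac18|\theta|^2+V+\Big|\sum_\ell a_\ell\xi_\ell\Big|.$$
Integrate $\Lambda$ over $G\cap\{|\theta|^2\ge MK\}$ using Lemma B.1, add the contribution of $G^c$, and apply (11). With probability tending to one,
$$\Pi\big(|\theta|^2\ge MK\mid\mathbf X,\mathbf Y\big)\le e^{O_{\mathbb P}(K)}\big(e^{-MK/8}+O_{\mathbb P}(e^{-cn})\big).$$
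The right side tends to zero in probability because $M\to\infty$ and $K=o(n)$. Since $MK=M^2N$, this proves the proposition. □

*Proof of Theorem 3.1.* We first reduce to $\varepsilon_n\to0$. The function $\varphi_{u^\dagger}$ is finite on $(0,\infty)$. Its first term is finite because finitely supported sequences are dense in $\Theta$. Its second is finite because a sufficiently late tail of $u$ is small with probability at least $\frac12$, while the finitely many other coordinates are independent of it and have positive densities. Hence some sequence $\tilde\varepsilon_n\to0$ satisfies the hypotheses for all large $n$. So does $\varepsilon_n\wedge\tilde\varepsilon_n$, for which the conclusion is stronger.

Write $\varepsilon=\varepsilon_n$, $N=n\varepsilon^2$ and $t=N/\varepsilon^q$. Both terms of $\varphi_{u^\dagger}(\varepsilon)$ are nonnegative, so each is at most $N$. The first supplies $h$ with $\|h-u^\dagger\|_q\le\varepsilon$ and $\|h\|_\gamma^q\le3N$. The second, with the Laplace transform of $\chi^2(1)$, gives
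$$\prod_\ell(1+t\gamma_\ell^q)^{-1/2}=E_\Pi e^{-t\|u\|_q^q/2}\ge e^{-N/2}\,\Pi(\|u\|_q\le\varepsilon)\ge e^{-3N/2}.$$
Thus (9) holds, and Proposition B.1 applies. □

*Proof of Theorem 3.2.* Put
$$\tau=\tau_q(s)=\frac{s-s'}d,\qquad \beta^\dagger=\frac{s^\dagger-s'}d-\Big(\frac1{q^\dagger}-\frac1q\Big)_+,\qquad \beta=\frac{\sigma-s'}d=\Big(\tau-\frac1q\Big)\wedge\beta^\dagger.$$
Assumption 1 says that $q\tau>1$. Hence $\beta>0$ and $q(\tau-\beta)\ge1$. Define $L$ by $\varepsilon=\varepsilon_n=L^{-\beta}$. The formula for $\varepsilon_n$ gives $N=n\varepsilon^2=L^{q(\tau-\beta)}\ge L$ and $N/\varepsilon^q=L^{q\tau}$. The first condition in (9) follows from
$$\sum_\ell\log\big(1+(L/\ell)^{q\tau}\big)\le L\int_0^\infty\log(1+x^{-q\tau})\,dx\lesssim L\le N.$$

For $m=1,2,4,\dots$, let $u^{[m]}=\sum_{m\le\ell<2m}u^\dagger_\ell\phi_\ell$. Comparing the $q$- and $q^\dagger$-norms on $\mathbb R^m$,
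$$\|u^{[m]}\|_q\le m^{(\frac1q-\frac1{q^\dagger})_+}\|u^{[m]}\|_{q^\dagger}\lesssim m^{(\frac1q-\frac1{q^\dagger})_+-\tau_{q^\dagger}(s^\dagger)}=m^{-\beta^\dagger}\le m^{-\beta}.$$
In particular $u^\dagger\in\Theta$. Take $h=\sum_{m\le L}u^{[m]}$. Summing geometric series over dyadic $m$,
$$\|h-u^\dagger\|_q\lesssim\sum_{m>L}m^{-\beta}\lesssim\varepsilon,\qquad \|h\|_\gamma\lesssim\sum_{m\le L}m^{\tau-\beta}\lesssim L^{\tau-\beta}=N^{1/q}.$$
Thus (9) holds, and Proposition B.1 applies. □

## C More General Likelihoods

The eigenvalue inequality (10) also handles independent observations with no linear structure. Here we combine it with Walker's square-root argument [12, 13], which was extended to non-identically distributed data in [14].

**Proposition C.1.** *Let $\Theta_0=\{u:\|u\|_q<\rho\}$, where $\|u^\dagger\|_q<\rho\le\infty$. Replace (1) and Assumption 2 by independent observations $Y_1,\dots,Y_n$ with positive, jointly measurable densities $p_{u,i}$ such that*
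$$\mathrm{KL}(p_{u,i}\,\|\,p_{v,i})\le C_1^2\|u-v\|_q^2\qquad\text{for all }i\text{ and all }u,v\in\Theta_0.\tag{13}$$
*Let $\bar d^{\,2}(u,v)=\frac1n\sum_iH^2(p_{u,i},p_{v,i})$. Under the remaining hypotheses of Theorem 3.1 or 3.2, conclusion (4) holds with $\Theta_0$ and $\bar d$ in place of $\Theta$ and $d_{n,H}$.*

Condition (13) holds if the potentials $-\log p_{u,i}(y)$ are Lipschitz in $u\in\Theta_0$, uniformly in $i$ and $y$. Indeed,
$$\mathrm{KL}(p\|p')\le\int(p-p')\log(p/p')\le\int(p+p')\log^2(p/p').$$
Under Assumption 2, it also holds with $\rho=\infty$ for the unlinearized observations $Y_i=(\mathbf x_i,\,P(u(\mathbf x_i))+e_i)$, with i.i.d. uniform $\mathbf x_i$ and independent $N(0,\delta)$ errors $e_i$.

*Proof.* The verification of (9) did not involve the likelihood. Keep the notation of Proposition B.1. Step 1 still gives (11), with (13) replacing (2) and (7), because $B\subset\Theta_0$ for large $n$.

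Let $[u]$ round every coefficient of $u$ toward zero to a multiple of $\eta$. This map preserves $\Theta_0$ and takes countably many values, all finitely supported. Since $e^{x\wedge1}\le1+2x$ for $x\ge0$, (10) gives
$$E_\Pi\exp\big(\|u-[u]\|_q^q/\eta^q\big)\le\prod_\ell(1+2t_\ell)\le e^{CK}.$$
Hence $F=\{\|u-[u]\|_q>M\varepsilon/(4C_1)\}$ satisfies $\mathbb E\int_F\Lambda\,d\Pi=\Pi(F)\le e^{CK-(M/(4C_1))^qK}$. By (11), its posterior mass vanishes.

Next, $\Pi(|u_\ell|\ge k\eta)\le e^{-k/(2t_\ell)}$ for $k\ge1$. Summing over the values $v$ of the rounding map,
$$\sum_v\Pi([u]=v)^{1/2}\le\prod_\ell\Big(1+2\sum_{k\ge1}e^{-k/(4t_\ell)}\Big)\le\prod_\ell(1+8t_\ell)\le e^{CK}.\tag{14}$$

Consider a set $A_v=\{u\in\Theta_0\setminus F:[u]=v,\ \bar d(u,u^\dagger)\ge M\varepsilon\}$ of positive prior mass. Since $H^2\le\mathrm{KL}$, we have $H(p_{u,i},p_{v,i})\le M\varepsilon/4$ on $A_v$, and therefore $\bar d(v,u^\dagger)\ge3M\varepsilon/4$. Successive conditioning gives
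$$\int_{A_v}\Lambda\,d\Pi=\Pi(A_v)\prod_{i=1}^n\frac{\bar p_i(Y_i)}{p_{u^\dagger,i}(Y_i)},$$
where $\bar p_i$ is a mixture of $\{p_{u,i}:u\in A_v\}$ with weights depending on $Y_1,\dots,Y_{i-1}$.

By convexity of $H^2$, we have $H(\bar p_i,p_{v,i})\le M\varepsilon/4$. The square root of the $i$-th factor therefore has conditional mean
$$1-\tfrac12H^2(\bar p_i,p_{u^\dagger,i})\le\exp\Big(-\tfrac14H^2(p_{v,i},p_{u^\dagger,i})+\tfrac1{32}M^2\varepsilon^2\Big).$$
These bounds are deterministic, and their product is at most $e^{-7MK/64}$. Subadditivity of the square root and (14) yield
$$\mathbb E\Big(\int_{\bigcup_vA_v}\Lambda\,d\Pi\Big)^{1/2}\le e^{CK-7MK/64}.$$
Markov's inequality and (11) complete the proof. □
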